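# Half-Integer Thresholds for Randomized Generalization with Bounded Fan-Out

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Randomized generalization, due to Jin, Zhang, Mone and Das, conceals the size of a hidden web database by returning each tuple under a secret set of values of a mandatory attribute. With $u$ values, their design aims to cost an adversary $u^{2/3}$ queries, and a design of order $h$ would aim at $u^{1-1/h}$. We ask how many different sets a scheme needs in order to reach such a cost. We assume visible keys, no overflow, sets of constant size fixed before the attack, and no query answer that exceeds the average by more than a polylogarithmic factor.

In this model we prove that the query exponent $1-1/h$ is attainable with a public catalog of $O(u^d)$ sets **if and only if $d\ge h-1/2$**. This holds for every integer $h\ge2$ and every constant obfuscation factor. Necessity follows from an adaptive attack that works against every catalog, however the sets of different tuples are correlated. Sufficiency follows from a construction for random databases of $\Theta(u)$ tuples, based on elliptic quadrics when $h\ge3$. We also determine the optimal exponent for every $d$ outside a sequence of intervals, in which our bounds differ by at most $1/24$.

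## 1. INTRODUCTION

### 1.1 Problem Definition and Motivation

The owner of a hidden web database wants to answer searches without disclosing aggregates such as COUNT. Jin, Zhang, Mone and Das [1] proposed to give each tuple $t$ a secret set $V(t)$ of values, including its true one, and to return $t$ whenever a value in $V(t)$ is queried. An adversary who does not know the sizes $|V(t)|$ cannot convert answer sizes into a tuple count.

Their algorithm RG-SUPPRESS takes these sizes from a solution of the Prouhet–Tarry–Escott (P-T-E) problem. A solution of order $h$ is meant to conceal the count until some tuple has been returned $h$ times. For $u$ values, a birthday calculation suggests that this takes $u^{1-1/h}$ queries. They give a solution for $h=3$ and leave larger $h$ open.

This calculation treats $V(t)$ as an arbitrary random subset of a given size. For obfuscation factor $\gamma$, RG-SUPPRESS chooses among $\Theta(u^{\gamma^2+\gamma})$ subsets. Deterministic generalization uses at most $u$ subsets, and [1] shows that it fails. Many natural schemes lie between the two.

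**Example 1:** A car dealer implements fuzzy matching by distance, so that $V(t)$ consists of the ZIP codes in a small secret disc around the car. The disc is unknown, but anyone with a map can list the sets that might be used.

**Example 2:** A site stores a few secret bits with each tuple and computes $V(t)$ from them and the true value by a public rule. Again anyone can list the possible sets.

We call this list the *catalog*. Our question is what query cost a catalog of a given size can force, under the best possible design.

### 1.2 Highlights of Proposed Approach

One might expect the cost $u^{1-1/h}$ to require $u^h$ sets, since that many are needed to make $h$ values independent. We show that the threshold is $u^{h-1/2}$.

Consider an adversary with about $b$ queries and a catalog of $u^d$ sets. Having seen a tuple at $h-1$ values, the adversary can list the candidates for an $h$-th value and try them all if there are at most $b$. We prove that the part of the catalog where this fails is covered by about $u^d/b^h$ boxes, each of volume $O(u^d)$.

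Choosing one box and sampling $b$ values from each of its sides captures a given point with probability about $(b^h/u^d)^2$. A database with balanced answers offers about $u$ independent chances. This suggests that the attack succeeds once $b^h$ exceeds $u^{d-1/2}$, which beats the birthday bound exactly when $d<h-1/2$. We turn this calculation into an estimator that works even if the owner secretly concentrates the data in a few boxes.

For the matching construction, we place the values of each set on a polynomial curve inside a flat on which an elliptic quadratic form vanishes. Every two values then satisfy one equation, which shrinks the catalog from $u^h$ to $u^{h-1/2}$. An eigenvalue argument shows that the adversary gains nothing in the exponent from these equations.

### 1.3 Summary of Contributions

All results are asymptotic in $u$ and concern the model of §2, with visible keys, no overflow, constant fan-out and balanced answers.

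- We develop BOX-COUNT, an attack that estimates COUNT within a factor $1+o(1)$. Its cost limits every scheme with a catalog of $O(u^d)$ sets.
- We develop RG-QUADRIC, which attains the exponent $1-1/h$ with $O(u^{h-1/2})$ sets for every $h\ge3$ and every constant $\gamma$. A random construction handles $h=2$.
- We deduce the exact threshold $d=h-1/2$. In particular, the exponent $2/3$ sought in [1] needs catalog exponent $5/2$, for every $\gamma$.
- We show that generalization by discs in the plane is defeated by $u^{o(1)}$ queries. For balls in $\mathbb R^r$, the query exponent is at most $1-1/\lceil r/2\rceil$, and this is tight for $\gamma$ close enough to 1.

Section 2 fixes the model. Sections 3 and 4 present the attack and the construction, and §5 combines them. Sections 6 and 7 discuss related work and what remains open. The appendices contain pseudo-code and the longer proofs.

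## 2. PRELIMINARIES

### 2.1 Model of Hidden Databases

We use the setting of [1, §4.1]. The mandatory attribute ranges over a set $U$ of $u$ values that may be generalized to one another. The database has $n\ge1$ tuples. Each tuple $t$ has a visible key, a hidden true value, and a set $V(t)\subseteq U$ containing that value. The sets are fixed before any query is issued, and may be correlated arbitrarily. A query $v\in U$ returns all keys in
$$A_v=\{t: v\in V(t)\}.$$

We call the database together with its sets an *instance*. It is *balanced* if $|A_v|\le(\ln u)^2\,n/u$ for all $v$. Some such condition is needed: if one value could hold almost all tuples, estimation would cost $\Omega(u)$ queries without any generalization.

### 2.2 Objective of Utility Preservation

The *fan-out* of $t$ is $|V(t)|$. We require it to be at most a constant $L$, as it is in RG-SUPPRESS. A *catalog* is a public family $\mathcal F$ of nonempty subsets of $U$ of size at most $L$. An instance is *over* $\mathcal F$ if every $V(t)$ belongs to $\mathcal F$.

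### 2.3 Objective of Aggregate Suppression

**DEFINITION 1.** For $\gamma>1$, let $\mathrm{Cost}(\mathcal F,\gamma)$ be the least $q\ge1$ for which some randomized adaptive adversary, given $\mathcal F$ and at most $q$ queries, outputs $\hat n\in[n,\gamma n]$ with probability at least $2/3$ on every balanced instance over $\mathcal F$. For $d\ge1$, the *optimal query exponent* is
$$E_\gamma(d)=\sup_L\ \limsup_{u\to\infty}\ \max_{\mathcal F}\frac{\ln \mathrm{Cost}(\mathcal F,\gamma)}{\ln u},$$
where the maximum is over catalogs of at most $Lu^d$ sets, each of size at most $L$.

Only queries are counted, not computation. All parameters other than $u$ and $n$ are constants unless they are defined in terms of these. "With high probability" means with probability $1-o(1)$.

### 2.4 Existing Aggregate Estimation Attack

A *$j$-collision* is a pair $(t,x)$ with $x\in V(t)^j$, where coordinates may repeat. Let $\Omega_j$ be the set of $j$-collisions. Its size
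$$s_j=\sum_t|V(t)|^j$$
is the power sum that appears in the P-T-E condition of [1]. Define constants $c_j$ by $\sum_{j=1}^Lc_jz^j=1-\prod_{i=1}^L(1-z/i)$. This polynomial equals 1 on $\{1,\dots,L\}$, so
$$n=\sum_{j=1}^Lc_js_j. \tag{1}$$

The attack of [2] estimates $s_1$. Counting duplicates among random queries, as in [1, §3.4], reaches $j$-collisions at a cost of about $u^{1-1/j}$ in the worst case. Neither method uses the catalog.

The birthday figure is a barrier only when the number of independently generalized tuples is about $u$. With far more than $u^3$ independent random sets of size at least 3, for example, three queries already return many tuples three times. We therefore prove our guarantees directly and do not rely on those stated in [1].

## 3. ATTACKING A SMALL CATALOG

### 3.1 Basic Idea

We build a nearly uniform sampler for $\Omega_j$ from one for $\Omega_{j-1}$, for each $j\le L$, and then use (1). The value sequence of every $j$-collision lies in the public set
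$$G_j=\bigcup_{V\in\mathcal F}V^j,\qquad |G_j|\le L^j|\mathcal F|.$$
We split $G_j$ into a few classes, each of which can be searched cheaply.

### 3.2 A Covering Lemma

A *line in direction $i$* is a subset of $U^j$ obtained by fixing all coordinates except the $i$-th. A *box* is a product $B_1\times\dots\times B_j$ of subsets of $U$, called its *sides*. Write $x_{-1}=(x_2,\dots,x_j)$.

**LEMMA 3.1.** *Let $u,j\ge2$ and $b\ge1$ be integers. Every $G\subseteq U^j$ can be partitioned into at most $(j+1)(1+\log_2u)^{j-1}$ classes, each of one of the following types.*

- ***Thin:*** *for some $i$, every line in direction $i$ contains at most $b$ points of the class.*
- ***Boxed:*** *there are $m\le 2j(\ln u)|G|/b^j$ boxes, each with volume at most $2^j|G|$ and all sides of size at least $b$, and a labeling $\lambda$ such that every $x$ in the class lies in box number $\lambda(x_{-1})$. Moreover, at most $|G|/b^{j-1}$ values occur as first coordinates in the class.*

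The proof is in Appendix B. It matters that the label does not depend on $x_1$. The adversary can select a box by sampling an actual $(j-1)$-collision and reading its label. Each box is then selected in proportion to its share of the data, wherever the owner has placed that data.

### 3.3 Algorithm BOX-COUNT and its Guarantee

In a thin class, BOX-COUNT extends a sampled $(j-1)$-collision by trying all candidates. In a boxed class, it uses that collision to select a box and queries about $b$ random values from each side. Rejection sampling then makes the output nearly uniform. Appendix A gives the pseudo-code. Put
$$e^*(d)=\max_{j\ge2}\ \min\left\{1-\frac1j,\ \frac{d-1/2}{j},\ \frac{d-1}{j-1}\right\}. \tag{2}$$

**THEOREM 3.2.** *Fix $d\ge1$, $L$ and $\epsilon>0$. For every catalog of $O(u^d)$ sets of size at most $L$, and every balanced instance over it, BOX-COUNT issues $O(u^{e^*(d)+\epsilon})$ queries and with high probability outputs $(1\pm o(1))n$. The error terms are uniform in the catalog and the instance.*

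The proof is in Appendix C. The exponent does not depend on $L$. Hence a longer P-T-E solution cannot raise the exponent beyond $e^*(d)$ unless the catalog grows too.

## 4. RG-QUADRIC

Our scheme draws a *block* of $L$ values for each tuple and keeps the values in a random *pattern* of positions $J\subseteq[L]=\{1,\dots,L\}$. We design the two parts separately.

### 4.1 Design of the Patterns

Two distributions $\alpha,\beta$ on subsets of $[L]$ are *$h$-matched* if $J\cap T$ has the same law under both whenever $|T|\le h-1$. The empty pattern will stand for an absent tuple.

**LEMMA 4.1.** *For all $h\ge2$ and $\gamma>1$, there are $L\ge h$ and permutation-invariant $h$-matched distributions with $\beta(\emptyset)=0$ and $1-1/\gamma<\alpha(\emptyset)<1$.*

This fact is known in other forms [5, 6, 10]. We include a short proof.

*Proof.* Take a large integer $M$, put $L=(h-1)M$, and let
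$$(z_0,\dots,z_h)=(0,1,M,2M,\dots,(h-1)M),\qquad w_i=\prod_{k\ne i}(z_k-z_i)^{-1}.$$
The sign of $w_i$ is $(-1)^i$. By Lagrange interpolation, $\sum_iw_if(z_i)=0$ for every polynomial $f$ of degree below $h$.

Choose a size $z_i$ with probability proportional to $|w_i|$, among even $i$ for $\alpha$ and odd $i$ for $\beta$. Then choose a uniform subset of that size. Taking $f=1$ shows that the two normalizing constants agree. Given $|J|$, the probability of any value of $J\cap T$ is a polynomial in $|J|$ of degree at most $|T|$, so the distributions are $h$-matched. Finally, $w_0=\Theta(M^{1-h})$ and $|w_i|=\Theta(M^{-h})$ for $i\ge2$. Thus $\alpha(\emptyset)=1-\Theta(1/M)$. ∎

### 4.2 Design of the Blocks

Split $U$ into equal parts $U_1,\dots,U_L$. A *design* is a list of blocks, each containing one value from each part. A *face* is a subset of a block. The catalog of a design consists of its nonempty faces, so it has at most $2^L$ sets per block. Let $X$ denote a uniformly random block.

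**DEFINITION 2.** A family of designs, with $u\to\infty$, is *$(h,b)$-spread* if there are a constant $c_0$ and positive numbers $\pi_0=1,\pi_1,\dots,\pi_h$, depending on $u$, such that:

- **(S1)** Every face $I$ of size $j\le h$ satisfies $\pi_j\le\Pr\{I\subseteq X\}\le c_0\pi_j$. Also $\pi_1\le c_0/u$, and $\pi_j\le c_0\pi_{j-1}/b$ for $1\le j\le h$.
- **(S2)** Every $S\subseteq U$ with $|S|\le b$ contains at most $c_0(\ln u)\,|S|/(b\,u\,\pi_h)$ faces of size $h$.

Condition (S1) makes it hard to extend a partly known block. Condition (S2) excludes small regions in which collisions are unusually easy to find.

**LEMMA 4.2.** *Let $\mathcal F$ be the catalog of an $(h,b)$-spread design. Suppose $\alpha,\beta$ are $h$-matched, with $\beta(\emptyset)=0$ and $1-1/\gamma<\alpha(\emptyset)<1$. Then $\mathrm{Cost}(\mathcal F,\gamma)>bu^{-\epsilon}$ for every $\epsilon>0$ and all large $u$.*

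The proof, in Appendix D, allows fully adaptive adversaries.

For $h\ge3$ we use the following design. Let $\nu=h(h-1)/2$, let $Q>L$ be prime, and let $\varphi$ be a nondegenerate elliptic quadratic form on $\Sigma=\mathbb F_Q^{2\nu}$. Put $U_i=\{i\}\times\Sigma$. The blocks are the sets
$$\{(i,\ y_0+iy_1+\dots+i^{h-1}y_{h-1}): i\in[L]\}, \tag{3}$$
where $y_0\in\Sigma$ is arbitrary and $y_1,\dots,y_{h-1}$ are linearly independent vectors on whose span $\varphi$ vanishes.

For example, when $h=3$ there are $\Theta(Q^6)$ values. The vectors $y_0,y_1,y_2$ have about $Q^6$, $Q^5$ and $Q^4$ choices, giving $\Theta(u^{5/2})$ blocks.

**LEMMA 4.3.** *For all $L\ge h\ge2$ and infinitely many $u$, there is an $(h,b)$-spread design with $\Theta(u^{h-1/2})$ blocks and $b=\Theta(u^{1-1/h})$. For $h\ge3$, the design (3) has these properties.*

The proof is in Appendix E.

### 4.3 Algorithm RG-QUADRIC and its Privacy Guarantee

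RG-QUADRIC combines the design (3) with the patterns of Lemma 4.1. As in [1, §4.1], it makes a small database and a large one indistinguishable, using $\alpha$ for the small one and $\beta$ for the large one.

The two databases have $\Theta(u)$ tuples with independent uniform true values. Replacing each tuple by a batch of tuples that share one set, with the same batch size throughout, gives arbitrarily large examples. Disjoint copies of a design extend the guarantee to smaller catalogs.

**THEOREM 4.4.** *Fix $\gamma>1$, $h\ge2$ and $1<d\le h-1/2$. There is a constant $L$ such that, for infinitely many $u$, some catalog of $O(u^d)$ sets of size at most $L$ has $\mathrm{Cost}(\mathcal F,\gamma)\ge u^{e-o(1)}$, where*
$$e=\Big(1-\frac1h\Big)\frac{d-1}{h-3/2}.$$

*Proof.* Take $L$ from Lemma 4.1 and a design on $u_0$ values from Lemma 4.3. Form the disjoint union of $a=\lceil u_0^{(h-3/2)/(d-1)-1}\rceil$ copies, so that $u=au_0$.

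Every $\pi_j$ with $j\ge1$ is divided by $a$, so (S1) persists. The product $u\pi_h$ is unchanged, so (S2) follows by summing over the copies. The union has $O(u\,u_0^{h-3/2})=O(u^d)$ blocks, and $b=\Theta(u_0^{1-1/h})=\Theta(u^e)$. Apply Lemma 4.2. ∎

## 5. THE OPTIMAL QUERY EXPONENT

**THEOREM 5.1.** *In the model of §2, the following hold for every $\gamma>1$.*

1. *For every integer $h\ge2$, we have $E_\gamma(d)\ge1-1/h$ if and only if $d\ge h-1/2$.*
2. *$E_\gamma(d)=d-1$ on $[1,\frac32]$, and $E_\gamma(d)=1-1/h$ on $[h-\frac12,\ h+\frac12-\frac1h]$ for every integer $h\ge2$.*
3. *Every other $d>1$ lies in an interval $(h-\frac12-\frac1{h-1},\ h-\frac12)$ with $h\ge3$. There,*
$$\max\left\{1-\frac1{h-1},\ \Big(1-\frac1h\Big)\frac{d-1}{h-3/2}\right\}\le E_\gamma(d)\le\frac{d-1/2}{h},$$
*and the two bounds differ by at most $1/(2h(h-1)^2)$.*

*Proof.* The lower bounds follow from Theorem 4.4, since $E_\gamma$ is nonnegative and nondecreasing. Multiplying the output of BOX-COUNT by $\sqrt\gamma$ shows that $E_\gamma(d)\le e^*(d)$.

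The third term of (2) gives $e^*(d)\le d-1$. Using the first term for $j<h$ and the second for $j\ge h$ gives
$$e^*(d)\le\max\left\{1-\frac1{h-1},\ \frac{d-1/2}{h}\right\}.$$
This is below $1-1/h$ when $d<h-1/2$, which proves part 1. The two terms are equal at $d=h-\frac12-\frac1{h-1}$. This gives the upper bound in part 3 and, with $h+1$ in place of $h$, the remaining upper bound in part 2.

The gap in part 3 is largest where its two lower bounds cross, at $d=h-\frac12-\frac{h-3/2}{(h-1)^2}$. Substitution gives the stated value. ∎

The first exact values are as follows.

| Catalog exponent $d$ | $[1,\frac32]$ | $[\frac32,2]$ | $[\frac52,\frac{19}6]$ | $[\frac72,\frac{17}4]$ | $[\frac92,\frac{53}{10}]$ |
|---|---|---|---|---|---|
| Query exponent | $d-1$ | $1/2$ | $2/3$ | $3/4$ | $4/5$ |

**Secret Bits per Tuple:** Suppose $V(t)$ is a public function of the true value and of $\xi\log_2u$ secret bits, counting any bits shared with other tuples. The catalog then has at most $u^{1+\xi}$ sets, so the exponent $1-1/h$ requires $\xi\ge h-3/2$. In the designs of Lemma 4.3 each value lies in $O(u^{h-3/2})$ faces, so $(h-3/2)\log_2u+O(1)$ bits suffice.

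**Fuzzy Matching by Distance:** The next result covers Example 1. Its proof is in Appendix F.

**COROLLARY 5.2.** *Let $U\subset\mathbb R^r$ and $h=\lceil r/2\rceil$. Let $\mathcal F$ consist of the nonempty intersections of $U$ with closed balls that contain at most $L$ values. Then $\mathrm{Cost}(\mathcal F,\gamma)\le u^{1-1/h+o(1)}$ for every $\gamma>1$. If $L\ge h\ge2$ and $\gamma<1/(1-2^{1-h})$, some point sets attain this exponent.*

## 6. RELATED WORK

**Aggregate Suppression:** Dasgupta et al. introduced the problem [3] and later gave unbiased estimation attacks [2]. Zhang, Zhang and Das studied it for search engines [4]. Randomized generalization and its connection with P-T-E are due to [1]. We know of no earlier bounds in terms of the size of the catalog.

**Counting from Partial Information:** Matching low moments while separating counts underlies approximate inclusion–exclusion [5]. It also underlies the distinct-elements lower bounds of Raskhodnikova et al. [6], the closest earlier work, which already give moment-matched integer distributions of every order. We do not claim that ingredient as new. Optimal rates for support size and related problems appear in [7, 8], and Eriksson [9] treats samples that are sets of bounded size with arbitrary internal dependence. These works use random samples. Our problem adds a known family of possible sets and an adversary who can exploit it adaptively.

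**Sources of the Techniques:** Matched patterns are an instance of bounded indistinguishability [10]. Evaluating a random polynomial is the standard construction of $h$-wise independence [11], and without the quadratic constraints (3) would have $\Theta(u^h)$ blocks. The first step of Lemma 3.1 is a simple case of partitioning into uniform parts [12]. The ratio $|G|/b^j$ there is a combinatorial analogue of exponentiated dual total correlation, which Austin [13] used to write measures as mixtures of near-product measures. Counting cliques through eigenvalues is classical [14]. For $h=3$ we also need the special property of elliptic forms that the positive nontrivial eigenvalue is much smaller in magnitude than the negative one.

## 7. CONCLUSION

With constant fan-out and balanced answers, randomized generalization reaches the query exponent $1-1/h$ exactly when its catalog exponent reaches $h-1/2$. The exact value of $E_\gamma$ in the intervals of Theorem 5.1(3) remains open. Our results do not cover growing fan-out, overflowing queries, or owners who change the sets in response to queries.

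## APPENDIX

## A. PSEUDO-CODE OF BOX-COUNT AND RG-QUADRIC

The integer $b$ and the partition of $G_j$ into $R$ classes are specified in Appendix C.

**Algorithm 1: SAMPLE($j$)**

For $j=1$, select each value independently with probability $b/u$, and give up if more than $2b$ are selected. Query the selected values, let $Z$ be the set of 1-collisions found, and output a uniform element of $Z$ if there is one.

For $j\ge2$, run the following trial up to $\lceil R\ln^2u\rceil$ times, stopping at the first output.

1. Choose a class $C$ uniformly, and draw $(t,y)$ from SAMPLE($j-1$). End the trial if $C$ has been discarded or the draw fails.
2. If $C$ is thin in direction $i$, query each value whose insertion into $y$ at position $i$ gives a point $x\in C$. Output each collision $(t,x)$ so found with probability $1/(4L)$, and nothing with the remaining probability.
3. If $C$ is boxed and $y=x_{-1}$ for some $x\in C$, let $c=\lambda(y)$ and let $B_1,\dots,B_j$ be the sides of box $c$.
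   - Independently for each $i$, put each element of $B_i$ in $S_i$ with probability $p_i=b/|B_i|$. End the trial if $\sum_i|S_i|>2jb$. Otherwise query all these values.
   - Let $Y$ be the set of $(j-1)$-collisions with label $c$ and values in $S_2\times\dots\times S_j$.
   - Let $Z$ be the set of $j$-collisions $(t',x)$ with $x\in C\cap(S_1\times\dots\times S_j)$ and $\lambda(x_{-1})=c$.
   - If $0<|Z|\le4Lp_1|Y|$, output each element of $Z$ with probability $1/(4Lp_1|Y|)$, and nothing with the remaining probability.

**Algorithm 2: BOX-COUNT**

1. Estimate $s_1$ by $u|Z|/b$ from one run of SAMPLE(1).
2. Run SAMPLE($L$) $\lceil\ln u\rceil$ times. Estimate $s_j/s_L$ by the fraction of outputs with $x_j=x_{j+1}=\dots=x_L$.
3. Solve for $s_1,\dots,s_L$ and return $\sum_jc_js_j$.

**Algorithm 3: RG-QUADRIC**

For each tuple, with true value $(i,\sigma)$:

1. Draw a pattern $J\ni i$ with probability proportional to $\alpha(J)/|J|$ for the small database, or to $\beta(J)/|J|$ for the large one.
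2. Draw a uniform block (3) containing $(i,\sigma)$.
3. Let $V(t)$ consist of the values of this block in the positions $J$.

## B. PROOF OF LEMMA 3.1

**Step 1: equalizing degrees.** The *degree* of a prefix $(x_1,\dots,x_{i-1})$ in a set $P\subseteq U^j$ is the number of values that follow it in points of $P$. Start with the single part $G$. For $i=j,j-1,\dots,2$, split each current part according to the integer part of the base-2 logarithm of the degree of $(x_1,\dots,x_{i-1})$ in that part.

Points with the same prefix stay together, so this split does not change the degrees of prefixes of length $i-1$ or more. We obtain at most $(1+\log_2u)^{j-1}$ parts. In each part $P$ there are numbers $D_i$ such that every occurring prefix of length $i-1$ has degree in $[D_i,2D_i)$. In particular $\prod_iD_i\le|P|\le|G|$.

**Step 2: removing short lines.** Fix $P$. While some line contains between 1 and $b$ remaining points, move these points to a class $P_i$, where $i$ is the direction of the line. Each line is used at most once, so every $P_i$ is thin.

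Let $C$ be what remains, and assume it is nonempty. Every line that meets $C$ contains more than $b$ of its points. We show that $C$ is boxed.

**Step 3: the boxes.** Let $N(w_1,\dots,w_{i-1})$ be the set of values that follow this prefix in $C$. For $w\in C$, define
$$B(w)=\prod_{i=1}^jN(w_1,\dots,w_{i-1}).$$
Side $i$ has at most $2D_i$ elements, so the volume is at most $2^j|G|$. It has at least $b$ elements, as the line through $w$ in direction $i$ shows.

For $x\in C$, define
$$W(x)=\{w:\ (w_1,\dots,w_i,x_{i+1},\dots,x_j)\in C\text{ for all }1\le i\le j\}\subseteq C.$$
This set has three properties.

- It depends only on $x_{-1}$.
- It has at least $b^j$ elements, because $w_1,\dots,w_j$ can be chosen in turn with at least $b$ options each.
- If $w\in W(x)$, then $x\in B(w)$, because $(w_1,\dots,w_{i-1},x_i,\dots,x_j)\in C$ for every $i$.

Choose $m=\lceil j(\ln u)|G|/b^j\rceil$ independent uniform points of $C$. A fixed $W(x)$ contains none of them with probability at most $\exp(-mb^j/|G|)\le u^{-j}$. There are at most $u^{j-1}$ different sets $W(x)$, so some choice meets them all. Take the boxes $B(w)$ of the chosen points, and let $\lambda(x_{-1})$ be the index of the first chosen point in $W(x)$. Since $|G|\ge b^j$, we have $m\le2j(\ln u)|G|/b^j$.

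Finally, keep $x_1$ fixed and replace the other coordinates in turn. This shows that every first coordinate of $C$ occurs in at least $b^{j-1}$ points, so there are at most $|G|/b^{j-1}$ of them. ∎

## C. PROOF OF THEOREM 3.2

Fix $e$ with $e^*(d)<e<\min\{1,e^*(d)+\epsilon\}$, and put $b=\lceil u^e\rceil$. Call a quantity *small* if it is $O(u^{-\delta})$ for some constant $\delta>0$. A small quantity stays small when multiplied by a polylogarithmic factor.

We prove by induction on $j\le L$ that SAMPLE($j$) uses $b\cdot\mathrm{polylog}(u)$ queries, and that its output has small total variation distance from the uniform law on $\Omega_j$. Failure to produce an output counts toward this distance. Note that $n\le s_1\le\dots\le s_L\le L^Ln$.

### C.1 A Variance Bound and the Base Case

Suppose values are selected independently for each position. A collision is *captured* if all its coordinates are selected. Two collisions are captured independently unless they have the same value in some position. By balance, each collision agrees in this way with at most
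$$\Delta=L^{L+1}(\ln u)^2\,n/u$$
collisions of its own order, including itself. Hence the captured subset $Z$ of any fixed set of collisions of one order satisfies
$$\mathrm{Var}\,|Z|\le\Delta\,\mathbb E|Z|. \tag{4}$$

For $j=1$, put $\mu=\mathbb E|Z|=bs_1/u$. Then $\Delta/\mu$ is small. By Chebyshev's inequality, outside an event of small probability, at most $2b$ values are selected and $\big||Z|/\mu-1\big|$ is small. This also shows that $u|Z|/b$ estimates $s_1$ with small relative error.

Compare the output rule with the ideal weights $\mathbf 1\{z\in Z\}/\mu$, whose expectations are exactly $1/s_1$. Outside the exceptional event, the total difference is small. The expected ideal weight on that event is small by Cauchy–Schwarz, since $\mathbb E|Z|^2\le2\mu^2$. This proves the base case.

### C.2 The Classes

Let $j\ge2$. By (2), at least one of the following cases applies. We use the first that does.

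1. If $e>1-1/j$, treat $G_j$ as one boxed class with the single box $U^j$.
2. If $e>(d-1/2)/j$, apply Lemma 3.1 to $G_j$.
3. If $e>(d-1)/(j-1)$, apply Lemma 3.1 and discard the boxed classes.

The number $R$ of classes is polylogarithmic. For a box, let $\rho=p_1\cdots p_j$, which is $b^j$ divided by its volume. In case 1 we have $m/\rho\le u^{j(1-e)}$. In case 2 we have $m/\rho=O(u^{2d-2je}\ln u)$. In both cases there is therefore a constant $\eta>0$ such that, for all boxes and all large $u$,
$$m/\rho\le u^{1-5\eta}. \tag{5}$$

Put $\tau=1/(4Ls_{j-1})$.

**Claim.** *Given the class $C$, a trial outputs each collision $(t,x)$ with $x\in C$ with probability $\tau$, up to errors whose absolute values have a small sum.*

In proving the claim we may assume that SAMPLE($j-1$) is exactly uniform, since this changes the output law by a small amount.

For a thin class the claim is then exact. A collision arises only from its own projection, which is drawn with probability $1/s_{j-1}$. A projection has at most $L$ completions for its tuple, so the output rule is valid.

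A discarded class has $O(u^d/b^{j-1})$ first coordinates. By balance it contains $O(\Delta u^d/b^{j-1})$ collisions. Their total target probability is $O(u^{d-1-(j-1)e}\ln^2u)$, which is small. Producing no output therefore satisfies the claim.

### C.3 Boxed Classes

Let $M_c$ be the number of $(j-1)$-collisions with label $c$. The trial selects $c$ with probability $M_c/s_{j-1}$. At most $LM_c$ of the $j$-collisions in $C$ have label $c$.

Call $c$ *rich* if $M_c\ge u^{-\eta}s_{j-1}/m$. The other labels have total selection probability at most $u^{-\eta}$. Their collisions also have total target probability at most $u^{-\eta}$. We may therefore ignore them.

Fix a rich $c$ and put $\mu=\rho M_c$. By (5), for large $u$,
$$\mu\ge u^{4\eta}\,n/u\ge u^{3\eta}\Delta.$$
We have $\mathbb E|Y|=\mu/p_1\ge\mu$ and $\mathbb E|Z|\le L\mu$. Let $\mathcal G$ be the event that
$$\big|p_1|Y|-\mu\big|\le u^{-\eta}\mu,\qquad |Z|\le2L\mu,\qquad \sum_i|S_i|\le2jb.$$
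By (4) and Chebyshev's inequality, $\mathcal G$ fails with probability at most $u^{-\eta}+u^{-3\eta}+1/(jb)$, which is small. Also $\mathbb E|Z|^2\le2L^2\mu^2$.

Compare the output rule with the ideal weights $\mathbf 1\{z\in Z\}/(4L\mu)$. On $\mathcal G$ we have $|Z|\le4Lp_1|Y|$, and the actual and ideal weights differ in total by $O(u^{-\eta})$. Off $\mathcal G$, the actual weights sum to at most 1. The expected ideal weight there is
$$\frac{\mathbb E\big[|Z|\,\mathbf 1_{\mathcal G^c}\big]}{4L\mu}\le\sqrt{\Pr(\mathcal G^c)},$$
which is small.

The expected ideal weight of each collision in $C$ with label $c$ is $\rho/(4L\mu)=1/(4LM_c)$. Multiplying by the selection probability $M_c/s_{j-1}$ gives $\tau$. The errors are uniformly small over rich labels, so their weighted sum is small. This proves the claim.

### C.4 Completing the Proof

With a uniformly chosen class, a trial outputs every element of $\Omega_j$ with probability $\tau/R$, up to small total error. The total ideal probability is $\tau s_j/R\ge1/(4LR)$, which is inverse polylogarithmic. Hence the law of a successful trial has small distance from uniform. The probability that all $\lceil R\ln^2u\rceil$ trials fail is at most $\exp(-\ln^2u/(8L))$, which is small.

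Each trial makes one call to SAMPLE($j-1$) and at most $2jb$ further queries. This completes the induction.

Exactly $s_j$ elements of $\Omega_L$ satisfy $x_j=\dots=x_L$, and $s_j/s_L\ge L^{-L}$. With high probability, BOX-COUNT therefore estimates each ratio $s_j/s_L$, and so each $s_j$, within a factor $1\pm o(1)$. Since $s_j\le L^Ln$ and the $c_j$ are constants, (1) gives an error of $o(n)$. ∎

## D. PROOF OF LEMMA 4.2

Let $q=\lfloor bu^{-\epsilon}\rfloor$, and let $X^1,\dots,X^u$ be independent uniform blocks. A query $v$ *hits* $t$ if $v\in X^t$. We may assume that no query is repeated.

### D.1 No Block is Hit $h$ Times

Consider an adaptive algorithm that makes $q$ queries and is told which indices each query hits. We show that with high probability no index is hit $h$ times. We may assume that the algorithm is deterministic.

Let $S'$ be the set of queries made so far, and let $I_t=X^t\cap S'$. The history is an intersection of events concerning the individual blocks, so the blocks remain independent given the history. If $|I_t|=j-1\le h-1$, then (S1) gives, for an unconditioned block $X$ and large $u$,
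$$\Pr\{X\cap S'=I_t\}\ge\pi_{j-1}-qc_0\pi_j\ge\pi_{j-1}/2.$$
The conditional probability that the next query hits $t$ is therefore at most
$$\theta_j=2c_0\pi_j/\pi_{j-1}.$$
These numbers satisfy
$$q\theta_j=O(u^{-\epsilon}),\qquad \theta_1\cdots\theta_h=(2c_0)^h\pi_h. \tag{6}$$

Let $S$ be the final query set. For a face $T$ of size $h-j$, let $Z_j(T)$ count the indices that receive at least $j$ hits and whose first $j$ hits, together with $T$, form a face of size $h$. Thus $Z_0(T)=u$, and our aim is to show that $Z_h(\emptyset)=0$ with high probability.

For $j\ge1$, let $\Lambda_j(T)$ be the sum, over all steps, of the conditional expected increment of $Z_j(T)$ given the preceding history. Suppose an index can contribute at a query $v$. Then it has exactly $j-1$ earlier hits, the set $T\cup\{v\}$ is a face of size $h-j+1$, and the index is counted by $Z_{j-1}(T\cup\{v\})$. Hence
$$\Lambda_j(T)\le\theta_j\sum_vZ_{j-1}(T\cup\{v\}), \tag{7}$$
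where the sum is over $v\in S\setminus T$ such that $T\cup\{v\}$ is a face.

Each increment is a sum of conditionally independent indicators. An indicator $\chi$ with mean $p$ satisfies $\mathbb E\,2^\chi\le\exp(p)$. Conditioning step by step gives $\mathbb E\big[2^{Z_j(T)}\exp(-\Lambda_j(T))\big]\le1$. Apply Markov's inequality and a union bound over the at most $hu^{h-1}$ faces of size below $h$. With high probability,
$$Z_j(T)\le2\Lambda_j(T)+2(h+1)\ln u \tag{8}$$
for all $1\le j<h$ and all $T$ simultaneously.

Starting from $\Lambda_h(\emptyset)$, apply (7) and (8) alternately. By (6), the logarithmic terms contribute $O(u^{-\epsilon}\ln u)$ in total. If $f(S)$ is the number of faces of size $h$ in $S$, the remaining term is at most
$$2^{h-1}\theta_1\cdots\theta_h\cdot u\cdot h!\,f(S)=O\big(u\pi_hf(S)\big)=O(u^{-\epsilon}\ln u)$$
by (S2). Thus $\Lambda_h(\emptyset)\le u^{-\epsilon/2}$ with high probability.

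Now count increments of $Z_h(\emptyset)$ only at steps where the running sum defining $\Lambda_h(\emptyset)$, including the current term, is at most $u^{-\epsilon/2}$. This condition is determined before the answer arrives, so the restricted count has expectation at most $u^{-\epsilon/2}$. With high probability it equals $Z_h(\emptyset)$. Hence $Z_h(\emptyset)=0$ with high probability.

### D.2 The Two Databases

Draw patterns $J_1,\dots,J_u$ independently of each other and of the blocks, either all from $\alpha$ or all from $\beta$. For each $t$ with $J_t\ne\emptyset$, create a tuple with key $t$. Let $V(t)$ consist of the values of $X^t$ in the positions $J_t$, and choose the true value uniformly from $V(t)$.

For the design (3) and the patterns of Lemma 4.1, symmetry makes the true values independent and uniform on $U$. Algorithm 3 is then the conditional law of $V(t)$ given the true value.

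Under $\beta$ we have $n=u$. Under $\alpha$, with high probability, $n=(1-\alpha(\emptyset)+o(1))u<u/\gamma$. By (S1), the number of chosen blocks containing a given value is binomial with bounded mean. With high probability all these numbers are at most $\ln u$, so both instances are balanced.

Give the adversary more information than the interface provides. On a query $v\in U_i$, reveal every index $t$ that it hits, and whether $i\in J_t$. This determines $A_v$. An algorithm as in D.1 can simulate these answers by drawing the patterns itself. Hence in either database, with high probability, no index is hit $h$ times.

Fix the blocks and the adversary's coins. A transcript without an $h$-th hit specifies at most $h-1$ positions of each $J_t$. Since $\alpha$ and $\beta$ are $h$-matched, it has the same probability under both. The two views therefore have total variation distance $o(1)$.

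An adversary satisfying Definition 1 with $q$ queries would output $\hat n\ge u$ with probability at least $2/3-o(1)$ under $\beta$, and with probability at most $1/3+o(1)$ under $\alpha$. This is a contradiction. ∎

## E. PROOF OF LEMMA 4.3

### E.1 Facts on Elliptic Forms

Let $h\ge3$, so that $\nu\ge h$. Call $x,y\in\Sigma$ *adjacent* if $\varphi(x-y)=0$, allowing $x=y$. We use two standard facts about elliptic quadrics and the affine polar graph $VO^-_{2\nu}(Q)$ [15, Chapters 2 and 3].

- **(F1)** An elliptic form in dimension $2k$ has $(Q^k+1)(Q^{k-1}-1)$ nonzero zeros. If it vanishes on a subspace $W$, it induces an elliptic form on $W^\perp/W$.
- **(F2)** The adjacency matrix, with its diagonal included, has row sums $Q^{2\nu-1}-Q^\nu+Q^{\nu-1}\le|\Sigma|/Q$. On vectors orthogonal to the constants, its eigenvalues are $Q^{\nu-1}$ and $-(Q-1)Q^{\nu-1}$.

Put $b=Q^{2\nu-h+1}=|\Sigma|^{1-1/h}$.

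### E.2 Condition (S1)

A *simplex* is a sequence of affinely independent, pairwise adjacent points. By polarization, $\varphi$ vanishes on the span $W$ of their differences. A simplex $(x_1,\dots,x_j)$ is extended by $x_1+z$ exactly when $z\in W^\perp\setminus W$ and $\varphi(z)=0$. By (F1), for $1\le j\le h-1$ the number of extensions is
$$Q^{j-1}(Q^{\nu-j+1}+1)(Q^{\nu-j}-1)=\Theta(Q^{2\nu-j}).$$
Let $N_j$ be the number of simplices with $j$ points. Then $N_1=Q^{2\nu}$ and $N_h=\Theta(Q^{2\nu h-\nu})=\Theta(u^{h-1/2})$.

Fix any $h$ positions in $[L]$. By invertibility of the Vandermonde matrix, the points of (3) in these positions determine $(y_0,\dots,y_{h-1})$, and their differences have the same span as $y_1,\dots,y_{h-1}$. Blocks thus correspond bijectively to simplices with $h$ points.

The number of extensions of a simplex depends only on its length. Hence any $j\le h$ positions of a random block form a uniform simplex. Condition (S1) holds with $\pi_j=1/N_j$, since $\pi_j/\pi_{j-1}=\Theta(Q^{-(2\nu-j+1)})=O(1/b)$.

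### E.3 Condition (S2)

For $S\subseteq\Sigma$, let $K_j(S)$ count the sequences of $j$ pairwise adjacent points of $S$, with repetitions allowed. Put $\sigma_j=b/Q^{h-j}$ and $\kappa_j=\sigma_1\cdots\sigma_j$. Since $\nu-2h+3=(h-2)(h-3)/2\ge0$, we have
$$\sigma_1=Q^{2\nu-2h+2}\ge Q^{\nu-1}. \tag{9}$$
We prove by induction that, for $2\le j\le h$ and every $S\subseteq\Sigma$,
$$K_j(S)=O\big(\kappa_j(a+a^j)\big),\qquad\text{where }a=|S|/\sigma_j. \tag{10}$$

For $j=2$, expand the indicator of $S$ in eigenvectors and drop the negative eigenvalue. By (F2) and (9),
$$K_2(S)\le|S|^2/Q+Q^{\nu-1}|S|\le\kappa_2(a^2+a).$$

For $j\ge3$, let $g(v)$ be the number of neighbors of $v$ in $S$. The induction hypothesis, applied to these neighborhoods, gives
$$K_j(S)=O(\kappa_{j-1})\sum_{v\in S}\Big(1+\big(g(v)/\sigma_{j-1}\big)^{j-1}\Big). \tag{11}$$
The constant terms sum to $\sigma_ja$. The powers with $g(v)\le2|S|/Q$ sum to $O(\sigma_ja^j)$.

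It remains to treat the points with $g(v)>2|S|/Q$. By (F2), the mean $\bar g$ of $g$ over $\Sigma$ is at most $|S|/Q$, and
$$\sum_{v\in\Sigma}(g(v)-\bar g)^2\le Q^{2\nu}|S|.$$
These points satisfy both $g(v)\le2(g(v)-\bar g)$ and $g(v)\le|S|$. Their powers in (11) therefore sum to at most
$$\frac{4Q^{2\nu}|S|^{j-2}}{\sigma_{j-1}^{\,j-1}}=4\sigma_ja^{j-2}\cdot\frac{Q^{2\nu+j-1}}{\sigma_j^2}\le4\sigma_ja^{j-2}.$$
The last step uses (9), which gives $\sigma_j^2\ge Q^{2\nu+2j-4}\ge Q^{2\nu+j-1}$. Since $a^{j-2}\le a+a^j$, this proves (10).

Finally, let $S\subseteq U$ have size at most $b$, and let $S^*$ be its projection to $\Sigma$. A face of size $h$ in $S$ is determined by its positions and a sequence counted by $K_h(S^*)$. By (10), there are $O(\kappa_h|S|/b)$ such faces. Since
$$\kappa_h=b^hQ^{-\nu}=Q^{2\nu h-3\nu}=\Theta\big(1/(u\pi_h)\big),$$
condition (S2) follows.

### E.4 The Case $h=2$

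Let each part have $\ell$ values, put $b=\sqrt\ell$, and choose $N=\lceil\ell^{3/2}\rceil$ independent uniform blocks from $U_1\times\dots\times U_L$. With high probability the following three statements hold.

1. Every value lies in between $\sqrt\ell/2$ and $2\sqrt\ell$ blocks, by the Chernoff bound.
2. No pair lies in five blocks, since the expected number of such pairs is $O(\ell^2\cdot\ell^{-5/2})$.
3. Every set of $s\le b$ values meets at most $s\ln\ell$ blocks in two or more values.

For the third statement, the count for a fixed set is binomial with mean at most $N\binom s2/\ell^2\le s$. It exceeds $s\ln\ell$ with probability at most $(3/\ln\ell)^{s\ln\ell}$. Summing over the at most $u^s$ sets and over $s\ge1$ gives $o(1)$.

The first two statements give (S1), with $\pi_1=\sqrt\ell/(2N)$ and $\pi_2=1/N$. The third gives (S2), because $bu\pi_2=\Theta(1)$ and each block contains fewer than $L^2$ pairs. ∎

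## F. PROOF OF COROLLARY 5.2

Clarkson and Shor [16] proved that, for fixed $k$ and $L$, halfspaces cut $O(u^{\lfloor k/2\rfloor})$ subsets of size at most $L$ from $u$ points in general position in $\mathbb R^k$. The bound extends to arbitrary point sets, since each such subset is strictly separable and survives a small perturbation.

The lifting $x\mapsto(x,\|x\|^2)$ turns balls in $\mathbb R^r$ into halfspaces in $\mathbb R^{r+1}$. Thus $|\mathcal F|=O(u^h)$. By Theorem 5.1(2), $E_\gamma(h)=1-1/h$ for every integer $h\ge1$, which gives the upper bound.

For tightness, take $u+1$ points on the curve $(\cos\theta,\sin\theta,\dots,\cos h\theta,\sin h\theta)$, which lies on a sphere in $\mathbb R^{2h}$. For any nonempty set of at most $h$ parameters $\theta_i$, the product $\prod_i(1-\cos(\theta-\theta_i))$ is an affine function of the point on the curve. It vanishes at these parameters and is positive at all others. Every such subset is therefore cut out by a spherical cap.

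Project stereographically from the last point. Caps that avoid this point become balls. We obtain $u$ points in $\mathbb R^{2h-1}\subseteq\mathbb R^r$ for which $\mathcal F$ contains every nonempty subset of size at most $h$.

Let $h$ divide $u$, split these points into $h$ equal parts, and take all blocks in $U_1\times\dots\times U_h$. With $\pi_j=(h/u)^j$ and $b=u^{1-1/h}$, condition (S1) is immediate. Condition (S2) holds because $|S|^h\le|S|\,u^{h-1}/b$ whenever $|S|\le b$.

Let $\alpha$ and $\beta$ be uniform on the subsets of $[h]$ of even and odd size, respectively. They are $h$-matched, with $\alpha(\emptyset)=2^{1-h}$ and $\beta(\emptyset)=0$. Lemma 4.2 gives the exponent $1-1/h$ for this subcatalog of $\mathcal F$, and hence for $\mathcal F$, whenever $\gamma<1/(1-2^{1-h})$. ∎
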